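# A Sharp Threshold for the Strong Uniform Consistency of Nearest Neighbor Density Estimates under ρ-Mixing

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* 60F15, 62G07.
*Key words and phrases.* Nearest neighbor density estimate, uniform consistency, maximal correlation, φ-mixing.

**Summary.** Let $X_1,X_2,\ldots$ be possibly dependent random vectors in $\mathbb R^d$, each with the same uniformly continuous density $f$. Let $f_n$ be the $k$-nearest neighbor density estimate, with $k/n\to0$. For independent data, Devroye and Wagner proved that $k/\log n\to\infty$ implies $\sup_x|f_n(x)-f(x)|\to0$ w.p.1. We find what replaces this condition when the maximal correlation coefficients satisfy $\rho(m)=O(e^{-h(m)})$, where $h$ increases to infinity and $h(t)/t$ is nonincreasing. Put $H(t)=(\log2)^{-1}\int_1^t h(s)\,ds/s$ and $\Lambda=\inf_{\epsilon>0}\liminf_n H(\epsilon k)/\log n$. The convergence holds for every such sequence if $\Lambda>1$, and fails for a stationary one if $\Lambda<1$. In particular, the original condition suffices under exponential ρ-mixing. We show that it also suffices under φ-mixing, with no assumption on the rate.

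## Introduction.

Let each of $X_1,X_2,\ldots$ have density $f$ on $\mathbb R^d$. Write $V_k(x)$ for the volume of the smallest closed ball about $x$ that holds at least $k$ of the first $n$ observations, counted with multiplicity. The estimate of Loftsgaarden and Quesenberry (1965) is
$$f_n(x)=\frac{k}{nV_k(x)},\qquad k=k(n). \tag{1}$$
Devroye and Wagner (1977) took the observations to be independent and $f$ to be uniformly continuous. They proved that
$$k/n\to0\quad\text{and}\quad k/\log n\to\infty \tag{2}$$
imply
$$\sup_x|f_n(x)-f(x)|\to0\quad\text{w.p.1.} \tag{3}$$
Rates for independent data, under further hypotheses, were obtained by Mack (1983), Zhao and Lai (2022), and Bengono Mintogo, Nkou and Nkiet (2025).

For dependent data, Boente and Fraiman (1988) studied nearest neighbor density estimates under φ- and α-mixing, and Wang and Wu (2022) under a form of negative dependence. Gao, Hou and Lin (2026) bound the neighbor radius at a fixed point under α-mixing. Uniform convergence of kernel estimates from mixing data was treated by Peligrad (1992), Hansen (2008), and Zhao and Lin (2013). Peligrad's paper, which rests on exponential inequalities involving φ and ρ, is the closest to ours.

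To our knowledge, the number of neighbors that (3) requires under ρ-mixing has not been determined, and the standard inequalities do not identify it. With a union bound, the moment inequality of Shao (1995) handles $k\ge n^\delta$. The Bernstein inequality of Merlevède, Peligrad and Rio (2009), for exponential mixing, calls for $k$ of order at least $(\log n)^3$.

Let $\mathcal F_i^j=\sigma(X_i,\ldots,X_j)$. The coefficients we use are
$$\rho(m)=\sup|\operatorname{Corr}(U,V)|,\quad \varphi(m)=\sup|P(B\mid A)-P(B)|,\quad \alpha(m)=\sup|P(A\cap B)-P(A)P(B)|.$$
The suprema run over all $j$, over $U\in L^2(\mathcal F_1^j)$ and $V\in L^2(\mathcal F_{j+m}^\infty)$, and over $A\in\mathcal F_1^j$ with $P(A)>0$ and $B\in\mathcal F_{j+m}^\infty$. Stationarity is assumed only where stated.

Call $h:[1,\infty)\to(0,\infty)$ a *rate* if $h$ is nondecreasing and unbounded and $h(t)/t$ is nonincreasing. Define
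$$H(t)=\frac1{\log2}\int_1^t\frac{h(s)}s\,ds,\qquad \Lambda=\inf_{\epsilon>0}\,\liminf_{n\to\infty}\frac{H(\epsilon k(n))}{\log n}, \tag{4}$$
with $H(t)=0$ for $t<1$. Our main result is the following.

**Theorem 1.** *Let $f$ be uniformly continuous, let $h$ be a rate, and let $k/n\to0$.*

(i) *If $\Lambda>1$, then (3) holds for every sequence with marginal density $f$ and $\rho(m)=O(e^{-h(m)})$.*

(ii) *If $\Lambda<1$, there is a stationary sequence with marginal density $f$ and $\rho(m)=O(e^{-h(m)})$ for which $\sup_x|f_n(x)-f(x)|$ does not tend to $0$, even in probability.*

The choice $h(t)=t$ contains the theorem of Devroye and Wagner. The boundary case $\Lambda=1$ is not decided here.

**Corollary.** *Let $f$ be uniformly continuous and $k/n\to0$. Consider sequences with marginal density $f$, and let $a>0$ and $0<\gamma\le1$.*

(a) *(3) holds for all of those with $\rho(m)=O(\exp(-am^\gamma))$ if and only if $k/(\log n)^{1/\gamma}\to\infty$.*

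(b) *(3) holds for all of those with $\rho(m)=O(m^{-a})$ if*
$$\liminf_n\frac{\log k}{\sqrt{\log n}}>\sqrt{\frac{2\log 2}{a}},$$
*and fails for one of them if the reverse strict inequality holds.*

(c) *(3) holds for all of those with $\rho(m)\to0$ if and only if $\liminf_n\log k/\log n>0$.*

Under φ-mixing, by contrast, the speed of mixing plays no role.

**Theorem 2.** *Let $f$ be uniformly continuous and let (2) hold. Suppose that $\varphi(m)<1$ for some $m$, and that either $\alpha(j)\to0$ or the sequence is stationary and ergodic. Then (3) holds. In particular, it holds whenever $\varphi(j)\to0$.*

The proofs of Theorems 1(i) and 2 give convergence uniformly over all numbers of neighbors between $k(n)$ and any fixed sequence that is $o(n)$. Within that range the choice may depend on $x$ and on the data. By (6) below, both results also hold for the kernel estimate with uniform kernel and radius $r(n)\to0$, with $nr(n)^d$ in place of $k$.

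## Proof.

Let $\mu$ be the law of $X_1$ and $\mu_n$ the empirical measure. Uniform continuity makes $F=\sup f$ finite. The letters $I,J$ denote intervals of integers, and $|\cdot|$ denotes cardinality or volume. Given a Borel set $A$, put
$$p=\mu(A),\qquad \xi_i=1_A(X_i),\qquad S(I)=\sum_{i\in I}(\xi_i-p).$$
Constants, and the meaning of "large $n$", never depend on $A$.

### Reduction to a single set.

**Lemma 1.** *Let $\kappa_n\uparrow\infty$, with $\kappa_n=o(n)$ and $\kappa_{2n}\le2\kappa_n$ for large $n$. Suppose that for each $\epsilon\in(0,1)$ there are $b,\delta>0$ such that, for large $n$,*
$$P\{|S([1,n])|>\epsilon np\}\le n^{-1-\delta}\quad\text{whenever } b\kappa_n\le np\le\kappa_n^2. \tag{5}$$
*Then (3) holds if $k/n\to0$ and $k/\kappa_n\to\infty$.*

*Proof.* Fix $\epsilon<1/3$ and put
$$n_l=\lceil(1+\epsilon)^l\rceil,\qquad M=\lfloor n_l/(2b\kappa_{n_l})\rfloor,\qquad v=1/(\epsilon M).$$
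Tile $\mathbb R^d$ by cubes of volume $v$. Since $\mu$ has no atoms, some Borel map carries $\mu$ to Lebesgue measure on $[0,1]$ and sends the cubes, up to null sets, to consecutive subintervals. Call the preimages of the $M$ equal subintervals of $[0,1]$ *cells*.

For large $l$, (5) applies to every cell at the sample sizes $n_l$ and $n_{l+1}$. The total failure probability is at most $2n_l^{-\delta}$, which is summable. Counts increase with $n$. Hence w.p.1, for large $l$ and $n_l\le n\le n_{l+1}$, every cell $A$ satisfies $|M\mu_n(A)-1|\le3\epsilon$.

Each cube $Q$ lies, up to null sets, between two unions of cells that differ by at most two cells. Therefore
$$|\mu_n(Q)-\mu(Q)|\le3\epsilon\mu(Q)+5/M\le(3F+5)\epsilon v.$$
Now $v=O(\kappa_n/n)=o(k/n)$. So for balls $B$ of volume at least $ck/n$, the cubes meeting the boundary of $B$ have total volume $o(|B|)$, uniformly in $B$. Sum over cubes and let $\epsilon\downarrow0$ along a sequence. We obtain, for every $c>0$,
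$$\sup_{|B|\ge ck/n}\frac{|\mu_n(B)-\mu(B)|}{|B|}\to0\quad\text{w.p.1.} \tag{6}$$

Given $\epsilon>0$, consider the ball about $x$ of volume $k/(n(f(x)+\epsilon))$. When $f(x)>2\epsilon$, consider also the ball of volume $k/(n(f(x)-\epsilon))$. These volumes lie between $k/(n(F+\epsilon))$ and $k/(n\epsilon)\to0$. By (6) and uniform continuity, for large $n$ and all $x$, the first ball holds fewer than $k$ observations and the second more than $k$. Thus $|f_n-f|\le2\epsilon$ everywhere. ∎

We shall twice use the following consequence of $\xi_i\ge0$:
$$|S(J')|\le|S(J)|+p|J|\qquad(J'\subset J). \tag{7}$$

### A doubling inequality.

The next lemma is modeled on the inequality of Hoffmann-Jørgensen (1974). We use one stopping time from each end of the sample, and separate the two by a dyadic decomposition of Rademacher–Menshov type. Put
$$R(m,\ell)=\sum_{j\ge0:\ 2^jm\le\ell}\rho(2^jm).$$

**Lemma 2.** *Let $Y_i\le1$ be a function of $X_i$, and let $D(I)=\max_{J\subset I}\sum_{i\in J}Y_i$, the empty sum being $0$. Let $x,z>0$, let $m\ge1$ be an integer, and put $u=P\{D(I)\ge x\}$. Then*
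$$P\{D(I)\ge2x+z+1\}\le u\,\big(u+2R(m,|I|)\big)+P(E), \tag{8}$$
*where $E$ is the event that some $J\subset I$ with $|J|<2m$ has sum at least $z$. In particular, $E$ is empty if $z\ge2m$.*

*Proof.* On $\{D(I)\ge x\}$, let $\tau$ be the least right endpoint, and $\sigma$ the greatest left endpoint, of a subinterval of $I$ with sum at least $x$. Then $\{\tau=t\}\in\mathcal F_1^t$ and $\{\sigma=s\}\in\mathcal F_s^\infty$.

Suppose that $[i,j]\subset I$ has sum at least $2x+z+1$ and that $E$ does not occur. Let $t$ be the first index at which the sum over $[i,t]$ reaches $x$. That sum is less than $x+1$, and the next $2m-1$ terms in $[i,j]$ add less than $z$. So $[t+2m,j]$ has sum greater than $x$, and $\sigma-\tau\ge2m$.

At level $r\ge0$, divide the integers into the blocks $[i2^rm,(i+1)2^rm)$. Given positive integers with $s-t\ge2m$, take the last level at which their block indices differ by at least 2. At that level the difference is 2 or 3. The distinct rectangles $Q\times Q'$ of blocks obtained in this way are disjoint, and one of level $r$ satisfies
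$$P\{\tau\in Q,\sigma\in Q'\}\le P\{\tau\in Q\}P\{\sigma\in Q'\}+\rho(2^rm)\big(P\{\tau\in Q\}P\{\sigma\in Q'\}\big)^{1/2}.$$
The first terms sum to at most $u^2$. By Cauchy–Schwarz, the second terms of level $r$ sum to at most $2\rho(2^rm)u$. Only levels with $2^rm\le|I|$ are needed. ∎

### Proof of Theorem 1(i).

Let $\rho(m)\le C_0e^{-h(m)}$. Choose $\delta\in(0,1)$ with $\Lambda>1+\delta$, and define $\kappa=\kappa_n$ by
$$H(\kappa)=(1+\delta)\log n.$$
Then $k/\kappa\to\infty$. Since $h\to\infty$, we have $\kappa=n^{o(1)}$ and eventually $\kappa_{2n}\le2\kappa_n$. The two monotonicity properties of $h$ give
$$\log n\le h(\kappa)\log_2\kappa,\qquad \log n\le2h(1)\kappa,\qquad h(\kappa)\le h(1)+2\log n. \tag{9}$$
They also give $H(t^s)\le sH(t)$ for $t\ge1$ and $0<s\le1$. It remains to verify (5).

Fix $\epsilon\in(0,1)$. Take $\eta\in(0,1)$ so small that, with $\lambda=2+\eta$ and $\theta=(1-\eta)/\log_2\lambda$,
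$$\theta(1+\delta)-3\eta>1+\delta/2. \tag{10}$$
Assume $0<np\le\kappa^2$. Fix a sign and let $Y_i=\pm(\xi_i-p)-\epsilon p/2$. Define
$$u(x,\ell)=\max\big\{P\{D(I)\ge x\}:\ I\subset[1,n],\ |I|\le\ell\big\}.$$
We first prove a rough bound, which will make the term $u^2$ in (8) harmless.

**Lemma 3.** *There is a constant $K_0$ such that, for large $n$,*
$$u(K_0y,n)\le e^{-h(y)}\quad\text{for all } y\in[\kappa^{\eta/2},\kappa].$$

*Proof.* Put $g=h(y)$ and $x=K_1y$, where $K_1\ge4$ is chosen below. Cut $[1,n]$ into intervals $J$ of length $\lfloor x/p\rfloor$, the last possibly shorter. There are at most $\kappa^2$ of them. Suppose all satisfy $|S(J)|\le\epsilon x/4$. Then those of full length have nonpositive $Y$-sum, and (7), applied to the two end pieces of any interval, gives $D([1,n])<3x$. Hence
$$u(3x,n)\le\kappa^2\max_{J\subset[1,n],\ p|J|\le x}P\{|S(J)|>\epsilon x/4\}. \tag{11}$$

*Case 1: $g\le40\log\kappa$.* Theorem 1.1 of Shao (1995), applied to the variables $\xi_i-p$, gives for each $q\ge2$
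$$E|S(J)|^q\le C\exp\Big(C\sum_{2^i\le n}\rho(2^i)^{2/q}\Big)\big((p|J|)^{q/2}+p|J|\big),$$
where $C$ depends only on $q$ and the sequence $\rho(\cdot)$. The terms with $2^i\le\kappa$ contribute $o(\log\kappa)$ to the sum. The others contribute $O(e^{-2h(\kappa)/q}\log n)$, which is $o(\log\kappa)$ by (9). By Markov's inequality, the right side of (11) is at most $\kappa^{2+o(1)-q\eta/4}$. For a large fixed $q$, this is at most $\kappa^{-40}\le e^{-g}$.

*Case 2: $g>40\log\kappa$.* By (9), both $\kappa$ and $\log n$ are now $O(e^{g/40})$. We use Bernstein's blocking method. Cut $J$ into blocks of length $L=\lfloor e^{-g/3}/p\rfloor$, the last possibly shorter. By (9), $L\ge n^{1/3-o(1)}\ge y$. There are at most $2xe^{g/3}+1$ blocks.

Let $W$ be the sum of the $\xi_i$ over one block, and let $\omega=EW\le e^{-g/3}$. For an integer $z\ge1$, Lemma 2 applied to the $\xi_i$, together with Markov's inequality, gives
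$$P\{W>4z\}\le(\omega/z)\big(\omega+2R(z,n)\big).$$
Since $h(s)\ge\min(g,sg/y)$, it follows that
$$P\{W>4z\}\le C\,(\omega/z)\big(e^{-zg/y}+e^{-g/3}\big)\qquad(z\ge y/g). \tag{12}$$

Let $0<c\le1/48$ and put
$$t=cg/y,\qquad W'=\min(W,4\lceil y\rceil),\qquad U=W(e^{tW'}-1).$$
Then $tW'\le g/6$. Let $z_i=4^i\lceil K_2y/g\rceil$ with $K_2\ge1$, and note that $z_0\le(K_2+h(1))y/g$. Split $EU$ over the event $\{W\le4z_0\}$ and the $O(\log n)$ nonempty events $\{4z_i<W\le16z_i\}$. By (12),
$$\frac{EU}{\omega}\le e^{4c(K_2+h(1))}-1+C\sum_{i\ge0}e^{-(2/3)4^iK_2}+Ce^{-g/6}\log n.$$
Choose $K_2$ large and then $c$ small, so that $EU\le\epsilon\omega/16$ for large $n$. Now fix $K_1=16/(c\epsilon)$.

For large $n$ we have $4\lceil y\rceil t\ge1$, and then
$$e^{\pm tW'}\le1\pm tW+tU.$$
For the plus sign, use $e^s\le1+se^s$. For the minus sign, use $e^{-s}\le1-s+s^2$ if $W=W'$; otherwise the right side is at least 1. Consequently $E\,e^{\pm t(W'-\omega)}\le e^{t\epsilon\omega/16}$.

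The means $\omega$ sum to at most $x$. If the variables $W'$ of the odd blocks were independent, Chernoff's bound would therefore give
$$P\Big\{\Big|\sum_{\rm odd}(W'-\omega)\Big|>\epsilon x/8\Big\}\le2e^{-t\epsilon x/16}=2e^{-g}.$$
Each $W'$ takes at most $8y+1$ values. The conditional probability of any value, given the earlier odd blocks, is within $\rho(L)$ of its unconditional probability in $L^1$. So the joint law of these variables is within $O(xe^{g/3}\cdot ye^{-g})$ of the product law in total variation. The same holds for the even blocks. By (12), the probability that $W\ne W'$ in some block is $O(e^{-g/3})$.

Thus (11) yields $u(3x,n)\le C\kappa^2e^{-g/3}\le e^{-g/4}$. For $x'\ge3x$, Lemma 2 with $m=\lceil y\rceil$ and $z=2m$ now gives
$$u(3x',n)\le2e^{-g/4}u(x',n).$$
Four applications give $u(3^5x,n)\le16e^{-5g/4}\le e^{-g}$. So $K_0=3^5K_1$ works in both cases. ∎

Put $K=\max(3K_0,24/\eta)$. We claim that, for large $n$,
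$$u(Ky,\ell)\le\Gamma(y,\ell):=n^{3\eta}(\ell/n)^{1+\eta}e^{-\theta H(y)}\qquad(1\le y\le\kappa,\ 1\le\ell\le n). \tag{13}$$
The exponent $1+\eta$ will let us keep only $O(h(y))$ terms in the sum $R$. This is why no summability of $\rho(2^j)$ is needed.

Since $ED(I)\le2p|I|$, Markov's inequality gives
$$u(Ky,\ell)\le\kappa^2\ell/n\le n^{2\eta}(\ell/n)^{1+\eta}.$$
This proves (13) when $H(y)\le\eta\log n$.

For the remaining $y$ we have $y\ge\kappa^{\eta/2}$, so $y$ and $h(y)$ are large. By induction on $\lfloor\log_2y\rfloor$, we may assume (13) at all arguments in $[1,y/2]$, for all $\ell$. Apply Lemma 2 with
$$x=Ky/\lambda,\qquad z=K\eta y/6,\qquad m=\lceil\max(y,\ell2^{-\Delta})\rceil,\qquad \Delta=C_1h(y),$$
where $C_1$ depends only on $\eta$ and is chosen below. Note that $2x+z+1\le Ky$.

Lemma 3 gives $u(x,\ell)\le e^{-h(y)}$, and we have $R(m,\ell)\le C_0(\Delta+1)e^{-h(y)}$. Since $H(y)-H(y/\lambda)\le h(y)\log_2\lambda$, the induction hypothesis also gives $u(x,\ell)\le e^{(1-\eta)h(y)}\Gamma(y,\ell)$. The first term of (8) is therefore at most
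$$\big(1+2C_0(\Delta+1)\big)e^{-\eta h(y)}\,\Gamma(y,\ell)\le\Gamma(y,\ell)/2.$$

If $\ell2^{-\Delta}\le y$, then $z\ge4y\ge2m$ and $E$ is empty. Otherwise, there are at most $2^\Delta$ subintervals of $I$, each of length at most $8\ell2^{-\Delta}$, such that every $J\subset I$ with $|J|<2m$ lies in one of them. The induction hypothesis gives
$$P(E)\le2^\Delta\,\Gamma(\eta y/6,\,8\ell2^{-\Delta})\le64\cdot2^{-\eta\Delta}e^{h(y)\log_2(6/\eta)}\,\Gamma(y,\ell).$$
For $C_1$ large enough, this is at most $\Gamma(y,\ell)/2$. Hence (13) holds.

Finally, let $np\ge2K\kappa/\epsilon$. Then $\pm S([1,n])>\epsilon np$ implies $D([1,n])\ge K\kappa$. By (13) and (10),
$$P\{|S([1,n])|>\epsilon np\}\le2n^{3\eta-\theta(1+\delta)}\le n^{-1-\delta/2}.$$
Lemma 1 completes the proof. ∎

### Proof of Theorem 1(ii).

There are $\epsilon,\delta\in(0,1/2)$ such that $H(\epsilon k)\le(1-2\delta)\log n$ for all $n$ in an infinite set $\mathcal N$. For $t\ge1$ put
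$$G(t)=(1+\delta)H(2t),\qquad \bar w(t)=e^{-G(t)},\qquad w(t)=\bar w(t)-\bar w(t+1).$$
The function $G$ is concave, so $w\le G'\bar w$. Also $\sum_{t\ge1}\bar w(t)<\infty$, because $H(t)/\log t\to\infty$.

Let $\Pi$ be a Poisson process of pairs $(J,y)$, where $J\subset\mathbb Z$ is a finite nonempty interval and $y\in\mathbb R^d$ is its mark. Its intensity is $\nu(\{J\}\times dy)=w(|J|)\mu(dy)$. Let the $Z_i$ be independent with law $\mu$, and independent of $\Pi$. If exactly one interval of $\Pi$ covers $i$, let $X_i$ be its mark. Otherwise let $X_i=Z_i$. This sequence is stationary with marginal density $f$.

*The mixing rate.* The variables $X_i$, $i\le0$, are functions of the $Z_i$, $i\le0$, and of the nonempty traces $(J\cap(-\infty,0],y)$. The analogous statement holds for $i\ge m$. The two families of $Z_i$ are independent of each other and of $\Pi$. Integrating them out leaves a past–future covariance unchanged and does not increase variances. So it suffices to consider functions of the traces.

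Let $P_-$ be the orthogonal projection of $L^2(\nu)$ onto the functions that depend only on the past trace and vanish when it is empty. Define $P_+$ likewise for $[m,\infty)$. For square integrable functionals of $\Pi$, Theorem 1.1 of Last and Penrose (2011) gives
$$\operatorname{Cov}(U,V)=\sum_{r\ge1}\frac1{r!}\langle T_rU,T_rV\rangle_{L^2(\nu^r)},$$
where $T_rU$ is the expected $r$-fold difference of $U$ under the addition of $r$ points. If $U$ depends only on the past traces, then $T_rU$ is fixed by $P_-^{\otimes r}$, and similarly for $V$ and $P_+$. The $r$th inner product is then at most $\|P_-P_+\|^r\|T_rU\|\|T_rV\|$ in absolute value. Cauchy–Schwarz gives $\rho(m)\le\|P_-P_+\|$.

An interval meeting both half-lines, in $a$ and $b$ sites respectively, has length $s=a+b+m-1$. Its two traces have total intensities $\bar w(a)$ and $\bar w(b)$. By Cauchy–Schwarz in the mark, $\|P_-P_+\|$ is at most the $\ell^2$ operator norm of the matrix with entries
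$$\frac{w(s)}{\sqrt{\bar w(a)\bar w(b)}}\le G'(s)e^{G(s/2)-G(s)}\le\frac{Ch(s)}s\,e^{-(1+\delta)h(s)}\le\frac{C'e^{-h(m)}}{a+b}.$$
Here we used the concavity of $G$, the bound $h(2s)\le2h(s)$, and $H(2s)-H(s)\ge h(s)$. Hilbert's inequality now yields $\rho(m)\le\pi C'e^{-h(m)}$.

*Failure of consistency.* Let $n\in\mathcal N$ be large, and put $t=\lceil\epsilon k/4\rceil$. Since $2t\le\max(\epsilon k,4)$, we have $\bar w(t)\ge n^{-1+\delta}$. So $n'=\lceil1/\bar w(t)\rceil$ satisfies $n'+t\le n$.

The number of intervals of $\Pi$ that start in $[1,n']$ and have length at least $t$ is Poisson with mean in $[1,2]$. It equals one with probability at least $e^{-2}$. The remaining intervals are independent of these, and miss a given site with probability at least $q=\exp(-\sum_s\bar w(s))>0$. So, with conditional probability at least $q/2$, they miss at least $qt/2$ of the first $t$ sites of the long interval.

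Condition on such a configuration of intervals, leaving the marks and the $Z_i$ random. The indices $1,\ldots,n$ fall into groups on which $X_i$ is constant, and the values of the groups are independent with law $\mu$. One group has size at least $\beta k$, where $\beta=q\epsilon/8$. Call its value $Y$. If any group has size at least $k$, then $f_n$ is infinite somewhere, so assume that none does.

Choose $c_0>0$ with $\mu\{f\ge c_0\}\ge1/2$, and condition further on a value of $Y$ with $f(Y)\ge c_0$. Let $B$ be the ball about $Y$ of volume $(1-\beta/2)k/(nf(Y))$. The number of observations in $B$ from the other groups has mean $(1-\beta/2+o(1))k$ and variance at most $k^2$. By Cantelli's inequality, it is at least $(1-\beta)k$ with probability at least $\beta^2/17$. In that case $B$ holds at least $k$ observations, and
$$f_n(Y)\ge\frac{f(Y)}{1-\beta/2}\ge f(Y)+\frac{c_0\beta}2.$$
So $P\{\sup_x|f_n(x)-f(x)|\ge c_0\beta/2\}$ is bounded away from zero for large $n\in\mathcal N$. ∎

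### Proof of the Corollary.

For (a), take $h(t)=at^\gamma$. Then $\Lambda=\infty$ if $k^\gamma/\log n\to\infty$, and $\Lambda=0$ otherwise. For (b), take $h(t)=a(1+\log t)$, so that $H(t)\sim a(\log t)^2/(2\log2)$.

For (c), note that every positive, nondecreasing, unbounded function $g$ on $[1,\infty)$ dominates the rate
$$h(t)=\inf_{s\ge1}g(s)\max(1,t/s).$$
Hence $\rho(m)\to0$ implies $\rho(m)=O(e^{-h(m)})$ for some rate $h$. If $k\ge n^\delta$ eventually, then $\Lambda=\infty$.

Conversely, let $\liminf\log k/\log n=0$. Choose $n_j\uparrow\infty$ with $j^2\log k(n_j)\le\log n_j$, and a rate with $h(n_j)\le j$ for all $j$. Then $H(k(n_j))\le j\log_2k(n_j)=o(\log n_j)$, so $\Lambda=0$. ∎

### Proof of Theorem 2.

Let $\varphi(m)\le1-2\gamma$ with $0<\gamma\le1/2$, and put $M(I)=\max_{J\subset I}|S(J)|$. We begin with a stopping argument of a kind familiar under φ-mixing; compare Peligrad (1985). If $a>0$ and $P\{M(I)\ge a\}\le\gamma$, then
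$$P\{M(I)\ge r(a+m)\mid\mathcal F_1^{\min I-1}\}\le(1-\gamma)^r,\qquad r=1,2,\ldots. \tag{14}$$
To see this, let $\tau_0=\min I-1$. Let $\tau_{j+1}$ be the least $t\in I$ with $M([\tau_j+m,t])\ge a$, or $\infty$ if there is none. Given the observations up to a finite $\tau_j$, the probability that $\tau_{j+1}<\infty$ is at most $\gamma+\varphi(m)\le1-\gamma$. If $\tau_r=\infty$, these times cut $I$ into at most $r$ pieces, on each of which $M<a+m$. This proves (14).

When $p|I|\le\gamma$, the event $M(I)\ge1$ requires a visit to $A$, so we may take $a=1$. Hence $EM(I)^4\le C$ for all such $I$.

Next we show that, for some $p_0>0$,
$$\sup\{EM(I):\ 0<p\le p_0,\ p|I|\le2T\}=o(T)\qquad(T\to\infty). \tag{15}$$
In the stationary ergodic case we pass to the two-sided extension and use a theorem of Berbee (1979); see Bradley (2005, Section 4). It applies when some absolute regularity coefficient is below 1, as it is when $\varphi(m)<1$. It gives a partition of the probability space into finitely many events, say $q$, that are permuted cyclically by the shift. Conditionally on each event, the sequence of consecutive $q$-tuples is stationary and absolutely regular, hence α-mixing. By the cyclic property, the sum of the $\xi_i-p$ over a $q$-tuple has conditional mean zero. In the case $\alpha(j)\to0$, put $q=1$ and omit the conditioning.

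Let $p_0=\gamma/q$ and $L=q\lfloor\gamma/(pq)\rfloor$, so that $\gamma/2\le pL\le\gamma$. Put $I_i=((i-1)L,iL]$. Apply the inequality $|\operatorname{Cov}(U,V)|\le C\alpha^{1/2}\|U\|_4\|V\|_4$ of Davydov (1968) on each event of the partition. It shows that $E\,S(I_i)S(I_j)$ is bounded and tends to zero as $|i-j|\to\infty$, uniformly in $A$ and in the position of the blocks.

An interval $J$ with $p|J|\le2T$ consists of at most $4T/\gamma$ such blocks and two fragments. Thus $E|S(J)|=o(T)$ uniformly. Cutting $I$ into $s$ nearly equal parts and using (7), we get
$$EM(I)\le s\cdot o(T)+2(2T/s+1).$$
Since $s$ is arbitrary, (15) follows.

Choose $t>0$ such that $Ee^{tZ}\le e$ whenever $P\{Z\ge r\}\le(1-\gamma)^r$ for all integers $r\ge1$. Given $\epsilon$, put $\beta=t\epsilon/4$. By (15), there is $T\ge\max(1,m/\beta)$ such that $P\{M(I)\ge\beta T\}\le\gamma$ whenever $p\le p_0$ and $p|I|\le2T$.

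Cut $[1,n]$ into at most $np/T+1$ consecutive intervals $J_i$ of length at most $\lceil T/p\rceil$. By (14), each variable $Z_i=M(J_i)/(2\beta T)$ satisfies $E(e^{tZ_i}\mid\mathcal F_1^{\min J_i-1})\le e$. Since $|S([1,n])|\le2\beta T\sum_iZ_i$,
$$P\{|S([1,n])|>\epsilon np\}\le\exp\Big(\frac{np}T+1-\frac{t\epsilon np}{2\beta T}\Big)=e^{1-np/T}.$$
This gives (5) with $\kappa_n=\log n$ and $b=3T$, and Lemma 1 applies. ∎

No difficulty of measurability arises in (3). The function $f_n$ is continuous with values in $(0,\infty]$, so the supremum may be taken over a countable dense set.
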